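# Regression with uncorrelated additive and multiplicative noise: minimax rates below four moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $Y=f(X)U+V$ with uniform design on $[0,1]^d$, Chesneau, El Kolei, Kou and Navarro estimate $r=f^2\in B^s_{p,q}$, $s>d/p$, at the rate $n^{-2s/(2s+d)}$, up to a logarithm, when the noises have four moments. We study how far this condition can be lowered. The pair $(U,V)$ is independent of $X$, has known second moments with $\mathbf E[UV]=0$, and has an otherwise unknown joint law with a bounded moment of order $m\in(2,4)$. If the sign of $f$ is unrestricted, or if $f$ is merely nonnegative, every $m<4$ costs a power of $n$. If $f$ is bounded below by a positive constant, some $m<4$ suffices, except precisely when $d=1$ and $s\ge5$. Our bounds on the minimax mean integrated square error agree up to constants in every dimension for $m<1+\sqrt7$, and in dimension one for $m\neq1+\sqrt7$. Above $1+\sqrt7$ a new rate appears for smooth functions. It comes from a problem of tomography with unknown angles.

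*Keywords:* Nonparametric regression, multiplicative noise, heavy tails, minimax lower bounds, Radon transform.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations from the model
$$Y_i=f(X_i)U_i+V_i,\tag{1}$$
where $X_i$ is uniform on $[0,1]^d$ and independent of the noise $(U_i,V_i)$. The target is $r=f^2$, and the risk is the mean integrated square error (MISE). The model arises in volatility estimation, stochastic frontier analysis and speckle removal.

Chesneau et al. (2020) constructed a wavelet estimator with MISE $O((\ln n)\,n^{-2s/(2s+d)})$ over Besov balls. Their emphasis is on weak conditions: the noise laws are unspecified and need only four moments. They assume that $U$ and $V$ are independent, but their proof uses this only through $\mathbf E[UV]=0$. Their theorem therefore also covers dependent noises, such as two centered noises that share a volatility factor. See Smith (2008) for dependent errors in frontier models.

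Lower bounds in model (1) were later given for Gaussian noises by Benhaddou (2020) and Malekian et al. (2024). Chichignoud (2012) had treated uniform $U$ with $V=0$. The minimax results on variance estimation of Wang et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026) also assume four moments.

With only $m\in(2,4)$ moments, $Y^2$ may have infinite variance. Put $\alpha=m/(m-2)$. A single second moment can then be estimated with squared error $n^{-2/\alpha}$ (Devroye et al., 2016). For $D$ regression coefficients, the corresponding order is $(D/n)^{2/\alpha}$; see Baraud and Maillard (2025) and Tajdini et al. (2026) for regression without a variance. Balancing this against the bias gives the rate $n^{-2s/(\alpha s+d)}$. That calculation lets the error law vary freely with $X$. In (1), however, all the conditional laws are projections of one bivariate law, so lower bounds for the unstructured problem do not apply.

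Our aim is to measure what this structure is worth. We prove that the minimax MISE is at least of order
$$n^{-\frac{2s}{as+d}}+n^{-\frac{2s}{\alpha s+\kappa}},\qquad \kappa=\frac{(m^2-2m-6)_+}{m-2}.\tag{2}$$
Here $a=\alpha$ if the sign of $f$ is unrestricted, $a=(\alpha+2)/2$ if $f\ge0$, and $a=2$ if $f$ is bounded below by a positive constant. The number $\kappa$ acts as a dimension. It vanishes up to $m_0=1+\sqrt7$ and then increases to $1$ at $m=4$.

We also prove an upper bound with $\kappa d$ in place of $\kappa$, and with an extra logarithmic factor at $m=m_0$. Thus (2) is the exact rate when $m<m_0$, and when $d=1$ and $m\ne m_0$. Finally, for all $d$ and $s>d/p$, we decide whether fewer than four moments can give the classical rate.

The upper bounds apply in particular to independent noises. The lower bounds concern the whole class of uncorrelated noises and use dependent pairs. We do not claim them under independence.

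The link between random coefficients and the Radon transform is classical (Beran et al., 1996), and Basu and Bresler (2000) studied identification when the projection angles are unknown. Our main observation is that $m$ moments give the projections $m+1$ derivatives in $L^1$ with respect to the slope (Lemma 5.1). Our main construction is a family of noise laws showing that this smoothness is the right one (Lemma 5.3).

Section 2 collects preliminaries. Section 3 contains the assumptions, the estimator and the results. Section 4 evaluates the exponents in a few cases, and Section 5 gives the proofs.

## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the fixed parameters of the model. We write $A\sim B$ if also $B\lesssim A$. The sample size is always assumed large.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$.

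### 2.1 Besov spaces

Let $p,q\in[1,\infty]$ and $s>d/p$. On a cube we use the norm
$$\|u\|_{B^s_{p,q}}=\|u\|_p+\big\|\big(2^{js}\omega_l(u,2^{-j})_p\big)_{j\ge0}\big\|_{\ell_q},$$
where $\omega_l$ is the modulus of smoothness of an integer order $l>s$. It is equivalent to the usual wavelet norm. We need three standard facts.

* **(B1)** The space $B^s_{p,q}$ embeds in $B^{s-d/p}_{\infty,\infty}$, hence in $C^k$ for $k<s-d/p$. By Jackson's theorem, each function in a fixed ball is within $O(\nu^{-(s-d/p)})$ of a polynomial of degree at most $\nu$, in the uniform norm.
* **(B2)** For $0<\eta\le1$, any subset of a fixed ball contains an $\eta$-net for the uniform norm with log-cardinality $O(\eta^{-d/s})$ (Edmunds and Triebel, 1996, Section 3.3).
* **(B3)** If $K\ge1$ and $\|\partial^\beta u\|_\infty\lesssim\delta K^{|\beta|}$ for $|\beta|\le l$, then $\|u\|_{B^s_{p,q}}\lesssim\delta K^s$. This follows from $\omega_l(u,z)_p\lesssim\delta\min(1,Kz)^l$.

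All nets below are chosen as in (B2).

### 2.2 Assouad's lemma

For densities, let $\mathsf H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$. This is jointly convex and is at most $\int(g-g')^2/\max(g,g')$. We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12) in the following form.

Partition $[0,1]^d$ into $J$ cells of equal volume. To each $\omega\in\{0,1\}^J$ attach a function $r_\omega$ and a law of $(X,Y)$ with $X$ uniform. Suppose that on the $k$th cell:

* $r_\omega(x)$ and the conditional density of $Y$ depend on $\omega$ only through $\omega_k$;
* the two values of $r_\omega(x)$ differ by at least $\delta$ on at least a fraction $2^{-d}$ of the cell;
* the two conditional densities satisfy $\mathsf H^2\lesssim J/n$ at every $x$.

Then every estimator based on $n$ independent observations satisfies $\max_\omega\mathbf E_\omega\|\hat r-r_\omega\|_2^2\gtrsim\delta^2$.

## 3 Assumptions, estimator and main results

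Fix $m\in(2,4)$, $M\ge4$, $p,q\in[1,\infty]$ and $s>d/p$. Fix also $L$, large enough in terms of $s,p,q,d$. The assumptions are as follows.

* **A.1** The function $f$ is measurable, $|f|\le L$, and $\|f^2\|_{B^s_{p,q}}\le L$.
* **A.2** The triples $(X_i,U_i,V_i)$ are i.i.d., and $X\sim\mathcal U([0,1]^d)$ is independent of $W=(U,V)$.
* **A.3** $\mathbf E[U^2]=\mathbf E[V^2]=1$ and $\mathbf E[UV]=0$.
* **A.4** $\mathbf E|W|^m\le M^m$.

Any known positive value of $\mathbf E[V^2]$ reduces to A.3 by rescaling $Y$. We consider three sets of assumptions, each with its exponent $a$.

* **H.1** A.1–A.4, with $a=\alpha$.
* **H.2** A.1–A.4 and $f\ge0$, with $a=(\alpha+2)/2$.
* **H.3** A.1–A.4 and $f\ge1/L$, with $a=2$.

As in Chesneau et al. (2020), smoothness is imposed on $r$ only, so H.1 allows any measurable sign for $f$. In each case let $\mathcal R$ be the set of admissible functions $r$, and let
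$$\mathcal M_n=\inf_{\hat r}\ \sup\ \mathbf E\|\hat r-r\|_2^2 ,$$
where the supremum runs over all admissible $f$ and all admissible laws of $W$.

**Decomposition of $Y^2$.** Set
$$T_\Lambda(y)=y^2\chi(y/\Lambda),\qquad \varphi_\Lambda=T_{2\Lambda}-T_\Lambda,\qquad G_\Lambda(t)=\mathbf E[\varphi_\Lambda(tU+V)].$$
Sums over $\Lambda$ always run over powers of two. If $R\ge1$ is a power of two, A.3 gives
$$\mathbf E[T_R(Y)\mid X]=r(X)+1-h(X),\qquad h=\sum_{\Lambda\ge R}G_\Lambda\circ f.\tag{3}$$
The truncation bias $h$ is thus a function of the single variable $f(x)$. By Lemma 5.1, each $\Lambda^{m-2}G_\Lambda$ lies in a known ball $\mathcal G$ of $B^{m+1}_{1,\infty}([-L,L])$. We will estimate $h$ and $r$ alternately.

**A selection rule.** Take $N$ pairs $(X_i,Z_i)$, a number $v>0$ and a finite set $\mathcal A\subset L^2$, and put $H=1+\ln|\mathcal A|$. For each normalized difference $\phi=(A-A')/\|A-A'\|_2$ of distinct elements of $\mathcal A$, set
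$$\hat c_\phi=\frac1N\sum_{i=1}^NZ_i\phi(X_i)\mathbf 1_{\{|Z_i\phi(X_i)|\le\sqrt{Nv/H}\}}.$$
Let $\mathrm{Sel}(Z,v,\mathcal A)$ be an element $A\in\mathcal A$ that minimizes $\max_\phi|\hat c_\phi-\langle A,\phi\rangle|$. This is the minimum distance rule of Yatracos (1985), combined with the truncation of Delyon and Juditsky (1996).

**The estimator.** Define $J$ by $2^{J+2}\le n<2^{J+3}$, and start from any $\hat r_0\in\mathcal R$. Round $i=1,\dots,J$ has two steps, each using $N=2^i$ fresh observations.

1. For $R\le\Lambda\le N^{1/m}$, let $\mathcal G_\Lambda$ be a net of $\mathcal G$ of radius $\eta_\Lambda=(\Lambda^m/N)^{\frac{m+1}{2m+3}}$. Put
$$\hat h=\sum_{R\le\Lambda\le N^{1/m}}\mathrm{Sel}\Big(\varphi_\Lambda(Y),\ \Lambda^{4-m},\ \big\{\Lambda^{2-m}\gamma(\sqrt{\hat r_{i-1}}):\gamma\in\mathcal G_\Lambda\big\}\Big).$$
2. Let $\mathcal R_N$ be a net of $\mathcal R$ of radius $\min(1,R^{4-m}/N)^{\frac s{2s+d}}$. Define $\hat r_i\in\mathcal R_N$ by
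$$\hat r_i+1-\hat h=\mathrm{Sel}\big(T_R(Y),\ R^{4-m},\ \mathcal R_N+1-\hat h\big).$$

The output is $\hat r_J$. The level $R$ is the smallest power of two above $R_0\max(R_1,R_2)$, where $R_0$ is a large constant and
$$R_1^{4-m}=n^{\frac{(a-2)s}{as+d}},\qquad
R_2^{m-2}=\begin{cases}n^{\frac{s-(m+1)d}{\alpha s+\kappa d}}&\text{if }m>m_0\text{ and }s>(m+1)d,\\1&\text{otherwise.}\end{cases}$$

**Theorem 3.1.** *Under H.1, H.2 or H.3, with the corresponding value of $a$,*
$$\mathcal M_n\gtrsim n^{-\frac{2s}{as+d}}+n^{-\frac{2s}{\alpha s+\kappa}},\tag{4a}$$
$$\sup\mathbf E\|\hat r_J-r\|_2^2\lesssim n^{-\frac{2s}{as+d}}+\ell_n\,n^{-\frac{2s}{\alpha s+\kappa d}},\tag{4b}$$
*where $\ell_n=(\ln n)^2$ if $m=m_0$ and $\ell_n=1$ otherwise. The two bounds have the same order in each of the following cases:*

* *H.1 holds;*
* *$m<m_0$;*
* *$m>m_0$, and either $d=1$ or $s\le(m+1)d$.*

Call $m$ *sufficient* if $\mathcal M_n\lesssim n^{-2s/(2s+d)}$.

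**Theorem 3.2.**

1. *Under H.1 or H.2, no $m<4$ is sufficient.*
2. *Under H.3, some $m<4$ is sufficient if and only if $d\ge2$ or $s<5$.*
3. *Under H.3, if $s<(2+\sqrt7)d$, then $m$ is sufficient exactly when $m\ge2+2s/(s+d)$. If $d=1$ and $2+\sqrt7<s<5$, then $m$ is sufficient exactly when $m\ge s-1$.*

*In each negative assertion, the loss is at least a positive power of $n$.*

**Remark 3.1.** Under H.1, the bound (4b) is the familiar truncation rate, and the contribution is the lower bound. The first term of (4a) holds even if the noise law is revealed to the statistician.

**Remark 3.2.** Under H.2 and H.3, a polynomial gap can remain when $d\ge2$, $m>m_0$ and $s>(m+1)d$ all hold. We do not determine the exact rate there, nor whether the logarithm at $m_0$ is needed. Our estimator serves to establish attainability: it uses the parameters of the class and searches over large nets.

## 4 Numerical illustration

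The table gives the exponent $\beta$ in $\mathcal M_n\sim n^{-\beta}$ for $d=1$. The values are computed from Theorem 3.1, not simulated.

| $s$ | $m$ | H.1 | H.2 | H.3 | $2s/(2s+1)$ | $2/\alpha$ |
|---|---|---|---|---|---|---|
| 1 | 3 | 0.500 | 0.571 | 0.667 | 0.667 | 0.667 |
| 4 | 3 | 0.615 | 0.667 | 0.667 | 0.889 | 0.667 |
| 10 | 3.8 | 0.905 | 0.927 | 0.927 | 0.952 | 0.947 |

In the first row, three moments are sufficient under H.3, but not when $f$ may approach zero. The last row shows the new regime. Even under H.3, the rate is slower than both the classical nonparametric rate and the rate for a single second moment.

## 5 Auxiliary results and proofs of the main results

### 5.1 Auxiliary results

**Lemma 5.1.** *Under A.4, $\|G_\Lambda\|_{B^{m+1}_{1,\infty}([-L,L])}\lesssim\Lambda^{2-m}$ for $\Lambda\ge1$.*

**Proof of Lemma 5.1.** We have $\varphi_\Lambda(y)=\Lambda^2\varphi_1(y/\Lambda)$, and $\varphi_1$ is supported in $1/4\le|y|\le1$. Fix $w=(u,v)$, and let $\gamma(t)=\varphi_1((tu+v)/\Lambda)$ on $[-L,L]$.

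This function vanishes identically unless $|w|\gtrsim\Lambda$. In that case $z=\max(1,|u|/\Lambda)\lesssim|w|/\Lambda$. The support of $\gamma$ has length $O(1/z)$, so $\|\gamma\|_1\lesssim z^{-1}$ and $\|\gamma^{(5)}\|_1\lesssim z^4$. Hence
$$\omega_5(\gamma,\eta)_1\lesssim z^{-1}\min(1,\eta z)^5\le z^m\eta^{m+1}.$$
Thus $\|\gamma\|_{B^{m+1}_{1,\infty}}\lesssim(|w|/\Lambda)^m$. Averaging over $w$ with Minkowski's inequality concludes the proof. $\square$

**Lemma 5.2.** *Suppose that the pairs $(X_i,Z_i)$ are i.i.d., $X$ is uniform, and $\mathbf E[Z^2\mid X]\lesssim v$. Let $\Pi$ be an orthogonal projection of $L^2$, possibly the identity, whose range contains $\mathcal A$. Put $\zeta=\Pi\,\mathbf E[Z\mid X=\cdot\,]$. Then*
$$\|\mathrm{Sel}(Z,v,\mathcal A)-\zeta\|_2\le3\min_{A\in\mathcal A}\|A-\zeta\|_2+2\Xi,\qquad\text{where }\ \mathbf E[\Xi^2]\lesssim vH/N.$$

**Proof of Lemma 5.2.** Put $\Xi=\max_\phi|\hat c_\phi-\langle\zeta,\phi\rangle|$. The variable $Z\phi(X)$ has mean $\langle\zeta,\phi\rangle$ and second moment $O(v)$. Truncation therefore creates a bias $O(\sqrt{vH/N})$. For a large constant $C$, Bernstein's inequality gives
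$$\mathbb P\big(|\hat c_\phi-\mathbf E\hat c_\phi|>Cx\sqrt{vH/N}\big)\le2e^{-2xH},\qquad x\ge1.$$
There are at most $e^{2H}$ functions $\phi$, so $\mathbf E[\Xi^2]\lesssim vH/N$.

Let $\hat A$ be the selected element and let $A\in\mathcal A$. Testing against the normalized difference of $\hat A$ and $A$ gives
$$\|\hat A-A\|_2\le2\max_\phi|\hat c_\phi-\langle A,\phi\rangle|\le2\Xi+2\|A-\zeta\|_2.$$
The triangle inequality ends the proof. $\square$

The next lemma changes the projections of a bivariate law separately in $K$ narrow windows of slopes. Projections cannot be prescribed freely, because they obey the Helgason–Ludwig moment conditions (Natterer, 1986). We meet these conditions by deleting the frequencies below $1/R$. The resulting error is spread over a range of size $R$, where a heavy tail hides it.

**Lemma 5.3.** *Let $K\ge1$ be an integer and $R\ge2$ a power of two. Let $t_1,\dots,t_K\in[-2,2]$ be $1/K$-separated. Let $b$ be a smooth function on $[-1/2,1/2]$ whose derivatives of orders $0$ to $10$ are $O(1)$. There is a constant $c_1>0$, independent of $K$ and $R$, such that whenever*
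$$0<\delta\le c_1K^{-m-1}R^{2-m},\tag{5}$$
*there are even densities $\mu_\omega$ on $\mathbb R^2$, $\omega\in\{0,1\}^K$, which satisfy A.3, A.4 and the following properties. Write $g^\omega_t$ for the density of $tU+V$ under $\mu_\omega$, and $g_t=g_t^0$.*

1. *$g_{-t}=g_t$ and $g_t^\omega\ge g_t/2$.*
2. *$g_t^\omega=g_t$ unless $t=t_k+\tau/K$ with $|\tau|<1/2$ and $\omega_k=1$. In that case*
$$g^\omega_t=g_t+\delta\chi(\tau)\frac{g_{t+b(\tau)}-g_t}{b(\tau)}-e_t,\qquad\int\frac{e_t^2}{g_t}\lesssim\delta^2R^{m-4},\tag{6}$$
*where $e_t$ does not depend on $\omega$. The quotient means $\partial_tg_t$ when $b(\tau)=0$.*

**Proof of Lemma 5.3.** *The base law.* For $i\ge1$, put $\lambda_i=2^i$ and
$$\pi_i=c_0\lambda_i^{-2}\Big[R^{2-m}\min(1,R/\lambda_i)^4+(KR)^{2-m}\min(1,KR/\lambda_i)^4\Big].$$
Since $0<m-2<4$, we can choose $c_0=c_0(m)$ so that $\sum_{i\ge1}\pi_i\lambda_i^m\le1/4$. Define $\pi_0$ and $\lambda_0$ by
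$$\sum_{i\ge0}\pi_i=\sum_{i\ge0}\pi_i\lambda_i^2=1.$$
Then $\lambda_0^2\in[3/4,1]$. Let $\mu$ be the density of $\sum_{i\ge0}\pi_i\mathcal N(0,\lambda_i^2I_2)$, and let $g_t$ be the density of $tU+V$ under $\mu$. The density $\mu$ satisfies A.3, its moment of order $m$ is at most $10$, and $g_{-t}=g_t$.

Keeping one component with $\lambda_i\sim1+|w|$ gives
$$\mu(w)\gtrsim(KR)^{2-m}(1+|w|)^{-4}\Big(1+\frac{|w|}{KR}\Big)^{-4}.\tag{7}$$
Also, $\pi_{j+1}\ge2^{-6}\pi_j$ for $j\ge1$. Keeping one component with $j\ge i$ and $\lambda_j\sim\lambda_i+|y|$ gives
$$g_t(y)\gtrsim\pi_i\lambda_i^{-1}(1+|y|/\lambda_i)^{-7},\qquad i\ge1,\quad|t|\le3.\tag{8}$$

*The perturbations.* Define
$$E_k(\tau,z)=\chi(\tau)\int_0^1\partial_te^{-(1+t^2)z^2/2}\Big|_{t=t_k+\tau/K+xb(\tau)}\,dx,\qquad D_k(\tau,\xi)=\sum_{i\ge0}\pi_iE_k(\tau,\lambda_i\xi).$$
Then $\delta D_k(\tau,\cdot)$ is the Fourier transform of the middle term in (6). The function $E_k$ and its first ten $\tau$-derivatives are $z^2$ times Schwartz functions of $z$, with uniformly bounded seminorms. Since $\sum\pi_i\lambda_i^2=1$ and $\lambda_i\ge1/2$,
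$$|\partial_\tau^j(\xi\partial_\xi)^lD_k(\tau,\xi)|\lesssim\min(\xi^2,|\xi|^{-3}),\qquad j+l\le10.$$

Put $\theta(z)=\chi(z/2)-\chi(z)$. For $\Lambda\in2^{\mathbb Z}$ with $\Lambda\le R$, set
$$F_{k,\Lambda}(z_1,z_2)=\theta(z_2)\,D_k(z_1/z_2,\ z_2/\Lambda).$$
This function is real and even, and is supported in $\{|z_1|\le1/2,\ 1/4\le|z_2|\le1\}$. Its $C^{10}$ norm is $O(\min(\Lambda^{-2},\Lambda^3))$. Let $\psi_{k,\Lambda}$ be the real even function whose Fourier transform is
$$(\xi_1,\xi_2)\mapsto\delta F_{k,\Lambda}\big(K\Lambda(\xi_1-t_k\xi_2),\ \Lambda\xi_2\big).$$
A linear change of variables and ten integrations by parts give, for $w=(u,v)$,
$$|\psi_{k,\Lambda}(w)|\lesssim\frac{\delta\min(\Lambda^{-4},\Lambda)}{K}\Big(1+\frac{|u|}{K\Lambda}+\frac{|t_ku+v|}{\Lambda}\Big)^{-10}.\tag{9}$$

*Positivity and moments.* If $|v|\ge4|u|$, then $|t_ku+v|\gtrsim|w|$ for every $k$. Otherwise $|u|\gtrsim|w|$, and the numbers $(t_ku+v)/\Lambda$ are $|u|/(K\Lambda)$-separated. In both cases,
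$$\frac1K\sum_k\Big(1+\frac{|t_ku+v|}\Lambda\Big)^{-2}\lesssim\frac1K+\frac1{1+|w|/\Lambda}\lesssim\frac{1+|w|/(K\Lambda)}{1+|w|/\Lambda}.$$
The quantity in parentheses in (9) is $\gtrsim1+|w|/(K\Lambda)$. Applying this to the remaining eight powers, we obtain
$$\sum_k|\psi_{k,\Lambda}(w)|\lesssim\delta\min(\Lambda^{-4},\Lambda)\Big(1+\frac{|w|}\Lambda\Big)^{-1}\Big(1+\frac{|w|}{K\Lambda}\Big)^{-7}.$$
The sum of the right-hand side over $\Lambda<1$ is at most its value at $\Lambda=1$. For $\Lambda\ge1$, put $z=(1+|w|)/(K\Lambda)$. The right-hand side is then $\lesssim\delta K^3(1+|w|)^{-4}z^3(1+z)^{-7}$. Summing over $\Lambda\le R$ and using (7),
$$\sum_{k,\Lambda}|\psi_{k,\Lambda}(w)|\lesssim\delta K^3(1+|w|)^{-4}\Big(1+\frac{|w|}{KR}\Big)^{-4}\lesssim\delta K^{m+1}R^{m-2}\mu(w).$$
For small $c_1$, condition (5) makes this sum at most $\mu/2$. Set
$$\mu_\omega=\mu+\sum_k\omega_k\sum_{\Lambda\le R}\psi_{k,\Lambda}.$$

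The Fourier transform of each $\psi_{k,\Lambda}$ vanishes near the origin, so its moments of orders $0$, $1$ and $2$ vanish. By dominated convergence, $\mu_\omega$ is a probability density satisfying A.3. The inequalities $\mu/2\le\mu_\omega\le3\mu/2$ give property 1. They also give A.4, since $15\le M^m$.

*The projections.* We have $\sum_{\Lambda\le R}\theta(\Lambda\xi)=1-\chi(R\xi)$. Evaluating the Fourier transform of $\mu_\omega$ at $(t\xi,\xi)$ shows that $g^\omega_t-g_t$ has Fourier transform
$$\delta\,(1-\chi(R\xi))\sum_k\omega_kD_k(K(t-t_k),\xi).$$
At most one term of the sum is nonzero. This proves the identities in property 2, with $e_t=\delta\sum_i\pi_ie_{t,i}$, where $e_{t,i}$ has Fourier transform $\chi(R\xi)E_k(\tau,\lambda_i\xi)$.

Put $B_i=\max(R,\lambda_i)$. As a function of $B_i\xi$, this transform and its first seven derivatives have $L^1$ norms $O((\lambda_i/B_i)^2)$. Therefore
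$$|e_{t,i}(y)|\lesssim(\lambda_i/B_i)^2B_i^{-1}(1+|y|/B_i)^{-7}.$$
Apply (8) to the component of scale $B_i$. The component of scale $R$ has weight at least $c_0R^{-m}$, and $\pi_i\le\lambda_i^{-2}$. Minkowski's inequality gives
$$\Big(\int\frac{e_t^2}{g_t}\Big)^{1/2}\lesssim\delta R^{m/2-2}\sum_{\lambda_i\le R}\pi_i\lambda_i^2+\delta\sum_{\lambda_i>R}\pi_i^{1/2}\lesssim\delta\,(R^{m/2-2}+R^{-1}).$$
Since $m>2$, this proves (6). $\square$

The last lemma is needed only for Theorem 3.2 with $d\ge2$. Its proof adapts to a cube the classical division argument for Abelian integrals (see Gavrilov, 1998).

**Lemma 5.4.** *Let $1\le\nu\le D$ be integers and let $P$ be a polynomial of degree at most $\nu$. The linear forms on $C(\mathbb R)$ given by*
$$\gamma\mapsto\int_{[0,1]^d}Q\,\gamma(P),\qquad Q\text{ a polynomial of degree at most }D,$$
*span a space of dimension at most $2\cdot3^d\nu^{d-1}D$.*

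**Proof of Lemma 5.4.** A nonzero minor $\det(\int Q_i\gamma_j(P))$ stays nonzero under small perturbations of $P$. We may therefore replace $P$ by $P+\epsilon\sum_ix_i^{\nu+1}$ with $\epsilon\ne0$.

Let $\gamma^{(-j)}$ be the $j$th iterated primitive of $\gamma$, starting from $0$. Consider all the forms $\int_FQ\,\gamma^{(-j)}(P)$ with $\deg Q+j\nu\le D$. Here $F$ is one of the $3^d$ faces of the cube, including the vertices and the cube itself, and $Q$ is a monomial in the free variables of $F$.

If $Q=x_i^\nu Q_1$, then $Q=cQ_1\partial_iP+Q_2$ on $F$, where $c=1/(\epsilon(\nu+1))$ and $\deg Q_2<\deg Q$. Integration by parts in $x_i$ turns the contribution of $Q_1\partial_iP$ into forms on $F$ and on two of its faces. These have index $j+1$ and degree at most $\deg Q-\nu$.

By induction on the degree, all the forms are spanned by those in which every exponent of $Q$ is less than $\nu$. There are at most $3^d\nu^d(D/\nu+1)$ of these. $\square$

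### 5.2 Proofs of the main results

For $m\ge m_0$ and any $\sigma$, direct calculation gives
$$\alpha\sigma+\kappa-(2\sigma+1)=\frac{4-m}{m-2}\,(\sigma-m-1).\tag{10}$$
Consequently, if $K^{\alpha\sigma+\kappa}\sim n$ and $R^{m-2}\sim K^{\sigma-m-1}$, then
$$n\sim K^{2\sigma+1}R^{4-m}\sim K^{2m+3}R^m.\tag{11}$$

**Proof of (4a), second term.** It suffices to work under H.3. Apply Lemma 5.3 with $t_k=1+(k-\frac12)/K$ and $b=\delta\chi$. The windows $I_k=\{t:|t-t_k|<1/(2K)\}$ partition $[1,2]$, up to endpoints. Define
$$S_\omega(t)=t+\delta\sum_k\omega_k\chi(K(t-t_k)),\qquad f_\omega(x)=S_\omega^{-1}(1+x_1).$$
When $K\delta\|\chi'\|_\infty\le1/2$, the map $S_\omega$ is a diffeomorphism that preserves each $I_k$. In particular, $1\le f_\omega\le2$.

On $I_k$ we have $S_\omega^{-1}(y)=y-\delta\omega_k\chi(\rho(K(y-t_k)))$, where $\rho$ is the inverse of $\tau\mapsto\tau+K\delta\chi(\tau)$. Each derivative of $\rho$ is bounded uniformly in $K$ and $\delta$. By (B3), $f_\omega$ satisfies A.1 when $\delta K^s\le1$.

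Pair $f_\omega$ with the noise density $\mu_\omega$, and take as cells the $K$ slabs $\{1+x_1\in I_k\}$. By (6), the conditional density of $Y$ on the $k$th slab is
$$g_{1+x_1}\ \text{ if }\omega_k=0,\qquad g_{1+x_1}-e_{f_\omega(x)}\ \text{ if }\omega_k=1.$$
The second density is at least $g_{f_\omega(x)}/2$, so $\mathsf H^2\lesssim\delta^2R^{m-4}$. The two values of $f_\omega$ differ by exactly $\delta$ on at least half of the slab. Assouad's lemma yields $\mathcal M_n\gtrsim\delta^2$, provided that
$$\delta^2R^{m-4}\lesssim K/n.\tag{12}$$
We now choose the parameters, with a small constant $c>0$.

* If $m\le m_0$, take $K=1$, $R\sim n^{1/m}$ and $\delta=cR^{2-m}$. Conditions (5) and (12) hold, and $\delta^2\sim n^{-2/\alpha}$.
* If $m>m_0$ and $s>m+1$, take $K\sim n^{1/(\alpha s+\kappa)}$, $R^{m-2}\sim K^{s-m-1}$ and $\delta=cK^{-s}$. Then (5) holds, (12) follows from (11), and $\delta^2\sim n^{-2s/(\alpha s+\kappa)}$.
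* If $m>m_0$ and $s\le m+1$, then (10) shows that the second term of (4a) is at most the first.

**Proof of (4a), first term.** Put $K'=\lceil n^{1/(as+d)}\rceil$ and $\delta=(K')^{-s}$. Divide the domain into $(K')^d$ equal cubes with centers $x^k$, and let $\chi_k(x)=\prod_j\chi(K'(x_j-x_j^k))$. Since $\delta^a\le(K')^d/n$, it is enough to find hypotheses separated by $\delta$ where $\chi_k=1$, with $\mathsf H^2\lesssim\delta^a$. All the functions below satisfy A.1 by (B3).

*Under H.3.* Take $W\sim\mathcal N(0,I_2)$ and $f_\omega=1+\delta\sum_k\omega_k\chi_k$. Then $\mathsf H^2\lesssim\delta^2$.

*Under H.2.* Put $\eta=\sqrt\delta$ and $\Gamma=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$. Let
$$W\sim(1-\eta^\alpha)\,\mathcal N\Big(0,\frac{I_2-\eta\Gamma}{1-\eta^\alpha}\Big)+\eta^\alpha\,\mathcal N(0,\eta^{1-\alpha}\Gamma).$$
This law satisfies A.3. Since $(\alpha-1)m/2=\alpha$, its moment of order $m$ is at most $2\cdot9^{m/4}\le M^m$ for large $n$.

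In the first component, the variance of $tU+V$ is proportional to $(1-\eta)(1+t^2)-\eta t$. This is symmetric about $t_0=\eta/(2-2\eta)$. Take
$$f_\omega=t_0\Big(1+\sum_k(2\omega_k-1)\chi_k\Big)\ge0.$$
Changing $\omega_k$ changes $r_\omega$ by $4t_0^2\chi_k\ge\delta\chi_k$. It leaves the first component of the conditional law unchanged, and multiplies the variance of the second by $1+O(\eta)$. By convexity, $\mathsf H^2\lesssim\eta^{\alpha+2}=\delta^{(\alpha+2)/2}$.

*Under H.1.* Apply Lemma 5.3 with $K=1$, $t_1=-2$ and $b(\tau)=-\tau$. Choose $R$ so that (5) holds and $R^{2-m}\sim\delta$. Give the noise the density $\mu_1$. For $0<u\le\delta$, the lemma gives
$$g^1_{2+u}=g_{2+u},\qquad g^1_{-2-u}=g_{2+u}+\frac\delta u(g_2-g_{2+u})-e_{-2-u}.$$
Hence, for $0\le u\le\delta$,
$$\Big(1-\frac u\delta\Big)g^1_{2+u}+\frac u\delta\,g^1_{-2-u}=g_2-\frac u\delta\,e_{-2-u}.\tag{13}$$
This density is at least $g_{2+u}/2$. Its squared Hellinger distance from $g_2$ is therefore $\lesssim\delta^2R^{m-4}\sim\delta^\alpha$.

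Set $u_\omega=\delta\sum_k\omega_k\chi_k$ and $r_\omega=(2+u_\omega)^2$. Consider the auxiliary experiment whose conditional densities are (13) with $u=u_\omega(x)$. By Assouad's lemma, its minimax risk is $\gtrsim\delta^2$.

To return to model (1), partition the domain into very small cubes and attach independent $\mathcal U([0,1])$ labels to them. Let $f(x)=-(2+u_\omega(x))$ if the label at $x$ is less than $u_\omega(x)/\delta$, and let $f(x)=2+u_\omega(x)$ otherwise. Every realization satisfies H.1 and has square $r_\omega$.

When the design points fall in distinct small cubes, averaging over the labels gives exactly the conditional law of the auxiliary experiment. The two sample laws therefore converge in total variation as the mesh tends to zero. Estimators may be clipped to $[0,L^2]$, which makes the loss bounded, so the lower bound carries over. $\square$

**Proof of (4b).** Write $\|A\|_*=(\mathbf E\|A\|_2^2)^{1/2}$ and $\varepsilon_i=\|\hat r_i-r\|_*$. The constants in (14) and (15) below do not depend on $R$.

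By A.1 and A.4, the conditional second moments of $\varphi_\Lambda(Y)$ and $T_\Lambda(Y)$ are $O(\Lambda^{4-m})$. By (B1), the functions of $\mathcal G$ are uniformly bounded and uniformly Lipschitz.

Condition on the earlier rounds. In Step 1, the distance from $G_\Lambda\circ f$ to the candidate set is
$$\lesssim\Lambda^{2-m}\big(\|f-\sqrt{\hat r_{i-1}}\|_2+\eta_\Lambda\big).$$
By (B2), the stochastic term in Lemma 5.2 is of order at most
$$\big(\Lambda^{4-m}\eta_\Lambda^{-1/(m+1)}/N\big)^{1/2}=\Lambda^{2-m}\eta_\Lambda.$$
Each omitted scale $\Lambda>N^{1/m}$ contributes $O(\Lambda^{2-m})$. Summing over the scales,
$$\|\hat h-h\|_*\lesssim R^{2-m}\|f-\sqrt{\hat r_{i-1}}\|_*+\Sigma(N),\qquad\Sigma(N)=\sum_{\Lambda\ge R}\Lambda^{2-m}\min\Big(1,\frac{\Lambda^m}N\Big)^{\frac{m+1}{2m+3}}.\tag{14}$$
In Step 2, identity (3), Lemma 5.2 and (B2) give
$$\varepsilon_i\lesssim\|\hat h-h\|_*+(R^{4-m}/N)^{\frac s{2s+d}}.\tag{15}$$
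This bound is trivial when $R^{4-m}>N$, because $\mathcal R$ is bounded.

Put $\epsilon=n^{-s/(as+d)}$, and let $C$ be the constant obtained by combining (14) and (15). We claim that
$$CR^{2-m}\|f-\sqrt{\hat r_{i-1}}\|_*\le\tfrac14\varepsilon_{i-1}+O(\epsilon).$$

* Under H.1, the norm is at most $2L$ and $R^{2-m}\le\epsilon$.
* Under H.2, the inequality $(\sqrt x-\sqrt y)^2\le|x-y|$ bounds the norm by $\sqrt{\varepsilon_{i-1}}$. Also $R^{2-m}\le\sqrt\epsilon$, and $C\sqrt{\epsilon\,\varepsilon_{i-1}}\le\varepsilon_{i-1}/4+C^2\epsilon$.
* Under H.3, the norm is at most $L\varepsilon_{i-1}$, and it suffices to take $R_0$ large.

Halving $N$ at most doubles $\Sigma(N)$ and the last term of (15). Iterating over the $J$ rounds therefore gives
$$\varepsilon_J\lesssim4^{-J}+\epsilon+(R^{4-m}/n)^{\frac s{2s+d}}+\Sigma(n).\tag{16}$$
Here $4^{-J}\lesssim n^{-2}$ and $(R_1^{4-m}/n)^{s/(2s+d)}=\epsilon$.

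For $\Lambda\le n^{1/m}$, the summand of $\Sigma(n)$ equals
$$n^{-\frac{m+1}{2m+3}}\,\Lambda^{-\frac{m^2-2m-6}{2m+3}},$$
and this expression bounds the summand for larger $\Lambda$ too. The exponent of $\Lambda$ changes sign at $m_0$, which leads to three cases.

If $m<m_0$, the scales near $n^{1/m}$ dominate and $\Sigma(n)\lesssim n^{-1/\alpha}$.

If $m=m_0$, then $\Sigma(n)\lesssim n^{-1/\alpha}\ln n$.

If $m>m_0$, the first scale dominates:
$$\Sigma(n)\lesssim R^{2-m}(R^m/n)^{\frac{m+1}{2m+3}},$$
and the right-hand side decreases with $R$. For $s\le(m+1)d$, it is at most $n^{-(m+1)/(2m+3)}\le\epsilon$. For $s>(m+1)d$, relation (11) with $\sigma=s/d$ gives
$$(R_2^{4-m}/n)^{\frac s{2s+d}}\sim R_2^{2-m}(R_2^m/n)^{\frac{m+1}{2m+3}}\sim n^{-\frac s{\alpha s+\kappa d}}.$$

Since $R\sim\max(R_1,R_2)$, inequality (16) yields (4b) in all cases. The list of matching cases follows from $\kappa<1$, from $\kappa=0$ for $m<m_0$, and from (10) with $\sigma=s/d$. Theorem 3.1 is proved. $\square$

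**Proof of Theorem 3.2.** Part 1 follows from (4a), because $a>2$.

For the other parts, note that the noise classes shrink as $m$ increases. Put $m_*=2+2s/(s+d)$. Then $n^{-2/\alpha}\le n^{-2s/(2s+d)}$ exactly when $m\ge m_*$, and $m_*<m_0$ exactly when $s<(2+\sqrt7)d$. Applying (4b) at $m_*$ and (4a) below $m_*$ proves the first statement of part 3.

Now let $m>m_0$. By Theorem 3.1 and (10), $m$ is sufficient if $s\le(m+1)d$, and a power of $n$ is lost if $d=1$ and $s>m+1$. This completes part 3. It also proves part 2, except when $d\ge2$ and $s\ge5d$.

In this remaining case we estimate only the part of $h$ that is visible to polynomials. Set
$$m=4-\frac1{3(2s+d)},\qquad\epsilon=n^{-\frac s{2s+d}},\qquad D=\lceil\epsilon^{-5/(4s)}\rceil,\qquad\nu=\lceil D^{1/3}\rceil.$$
Let $R$ be a large fixed power of two, and let $\Pi$ be the orthogonal projection onto polynomials of degree at most $D$.

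Since $s-d/p\ge4s/5$, fact (B1) gives $\|u-\Pi u\|_2\lesssim\epsilon$ for all $u\in\mathcal R$. It also gives polynomials $P_1$ and $P_0$, of degrees at most $D$ and $\nu$, with
$$\|\hat r_{i-1}-P_1\|_\infty\lesssim\epsilon,\qquad\|\hat r_{i-1}-P_0\|_\infty\lesssim\epsilon^{1/3}.$$
Define
$$\mathcal E=\operatorname{span}\big\{\Pi[(P_1-P_0)^j\gamma(P_0)]:\ j=0,1,2,\ \gamma\in C(\mathbb R)\big\}.$$
For each $j$, the displayed projection is determined linearly by the integrals $\int Q\,\gamma(P_0)$ with $\deg Q\le3D$. Lemma 5.4 therefore gives $\dim\mathcal E\lesssim D^{(d+2)/3}$. As $d\ge2$,
$$n^{4-m}\dim\mathcal E\lesssim n^{\frac{5d+14}{12(2s+d)}}\le n^{\frac d{2s+d}}=n\epsilon^2.\tag{17}$$

We have $m>3$ and $f\ge1/L$. By Lemma 5.1 and (B1), $h=\gamma\circ r$ for a function $\gamma$ that extends to $\mathbb R$ with $\|\gamma\|_{C^3}\lesssim R^{2-m}$. Taylor's formula gives, uniformly on the cube,
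$$\gamma(\hat r_{i-1})=\sum_{j=0}^2\frac{\gamma^{(j)}(P_0)}{j!}(P_1-P_0)^j+O(\epsilon).$$
Hence the $L^2$ distance from $\Pi h$ to $\mathcal E$ is $\lesssim R^{2-m}\|r-\hat r_{i-1}\|_2+\epsilon$.

We modify Step 1 as follows. Put $Z=T_n(Y)-T_R(Y)$. Its conditional mean is $h+O(n^{2-m})$, and its conditional second moment is $O(n^{4-m})$. For an orthonormal basis $(\phi_j)$ of $\mathcal E$, let
$$\hat h=\sum_j\Big(\frac1N\sum_{l=1}^NZ_l\phi_j(X_l)\Big)\phi_j .$$
The space $\mathcal E$ lies in the range of $\Pi$. The bias–variance decomposition and (17) therefore give
$$\|\hat h-\Pi h\|_*\lesssim R^{2-m}\varepsilon_{i-1}+\epsilon\sqrt{n/N}.$$

In Step 2, use the candidate set $\Pi\mathcal R_N+1-\hat h$, and let $\hat r_i\in\mathcal R_N$ be a function that produces the selected element. Applying Lemma 5.2 with the projection $\Pi$, we obtain
$$\varepsilon_i\le CR^{2-m}\varepsilon_{i-1}+C_R\,\epsilon\sqrt{n/2^i},$$
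where $C$ does not depend on $R$. Choose $R$ with $CR^{2-m}\le1/4$. Iteration gives $\varepsilon_J\lesssim\epsilon$, so this $m<4$ is sufficient. $\square$
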